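# Twice the Memory: A Sharp Threshold for Learning Dynamics in Zero-Sum Games with Memory Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how much memory asymmetry is needed for learning to converge in a repeated zero-sum game. Player X reacts to the last $k$ actions of player Y, while Y recalls its own last $n<k$ actions. The game has $m$ actions and a unique, fully mixed Nash equilibrium. Previous convergence theory treats $(k,n)=(1,0)$. We prove that X needs more than twice Y's memory. For $m\ge4$, three statements are equivalent: $k\ge2n+1$; one fixed strategy of X strictly exploits every small deviation of Y; and all non-resonant Follow the Regularized Leader dynamics converge to the equilibrium from all nearby initial strategies. Above the threshold, the replicator dynamics converge locally in almost every such game. Below it, they can cycle arbitrarily close to the equilibrium. Furthermore, if $k\ge3n+1$, one strategy of X exploits every deviation, however large. This gives a global Lyapunov function, and global convergence against a sufficiently impatient opponent. For $(k,n)=(1,0)$, we also prove convergence from any interior memoryless start, with exact gradients, when X learns its reactions slowly enough.

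## 1 Introduction

A basic question in learning in games is whether players who adjust their strategies independently reach a Nash equilibrium. In zero-sum games, the simplest algorithms do not. Each player keeps chasing the other, and their strategies circulate around the equilibrium.

Conserved quantities explain this behavior. When the equilibrium is fully mixed, the replicator dynamics preserve the Kullback-Leibler (KL) divergence from it [14]. The wider class of Follow the Regularized Leader (FTRL) dynamics preserves an analogous divergence [12]. The players therefore behave like an oscillator without friction.

Memory can supply the friction. Fujimoto, Ariu, and Abe found divergence when both players have the same memory [5], and convergence when one has more [6]. For two actions and memory lengths $(1,0)$, they proved local convergence near fixed points at which X already exploits Y. They also observed convergence in simulations with lengths $(2,0)$ and $(2,1)$. In [7], the closest work to ours, they described the $(1,0)$ dynamics globally through an extended divergence and a family of Lyapunov functions. They proved global convergence in matching pennies and conjectured it for general games. These studies leave open whether asymmetry as such causes convergence, or whether it matters that Y has no memory at all. Classical results on memory address other questions. Press and Dyson [15] showed that extra memory is useless against one *given* opponent, and work on bounded recall [11, 13] concerns the value of the game. Learning requires something else: a *single* strategy that punishes deviations in all directions at once.

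This study shows that such a strategy requires twice the opponent's memory, and that the same threshold governs local convergence (Cor. 1). The reason is that a decision of Y, together with its context, occupies $n+1$ rounds. X can collect the square of a deviation only by comparing two such blocks, and this takes $2n+2$ rounds including the current one. We then turn to global behavior. Memory $3n+1$ suffices to exploit all deviations (Thm. 4), even if both players recall both players' actions (Appendix C). Finally, we prove two forms of the global convergence suggested in [7], for any number of actions. One assumes that Y discounts the future (Cor. 4), and the other that X learns its reactions slowly (Thm. 5). We do not claim the conjecture of [7] in its unconditional form.

## 2 Preliminary

### 2.1 Settings

Players X and Y choose actions from $B=\{1,\dots,m\}$, where $m\ge2$. When they choose $a$ and $b$, X receives $u_{ab}$ and Y receives $-u_{ab}$. We write $U=(u_{ab})$.

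Both players condition on Y's past actions, written as a word from oldest to newest. Fix $k>n\ge0$. X's strategy is $X=(x_h)_{h\in B^k}$ and Y's is $Y=(y_s)_{s\in B^n}$, where $x_h,y_s\in\Delta^{m-1}$. These are called reactive-$k$ and self-reactive-$n$ strategies [8]. The model of [7] is $(k,n)=(1,0)$. We write $s(h)$ for the last $n$ letters of $h$.

### 2.2 Stationary State and Expected Payoff

Y's actions form a Markov chain of order $n$. Let $p_Y(w)$ be the stationary probability of a word $w$. For interior $Y$, it is unique and smooth in $Y$. For $Y$ on the boundary, our statements apply to every stationary law. X's expected payoff is
$$u^{\rm st}(X,Y)=\sum_{h\in B^k}p_Y(h)\,x_h^{\rm T}Uy_{s(h)}.\tag{1}$$

### 2.3 Nash Equilibrium

**We assume throughout that $U$ has a unique Nash equilibrium $(x^*,y^*)$ and that it is fully mixed.** After subtracting the value from all payoffs, $Uy^*=0$ and $U^{\rm T}x^*=0$.

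Let $\mathbb R^m_0$ be the space of vectors with zero sum, and let $P$ be the orthogonal projection onto it. The map $PU$ is a bijection of $\mathbb R_0^m$. Indeed, $PU\delta=0$ and $x^{*\rm T}U=0$ give $U\delta=0$. Then $y^*+\epsilon\delta$ is optimal for small $\epsilon$, so $\delta=0$.

Let $X^*$ and $Y^*$ play $x^*$ and $y^*$ after every history. Put $p^*=p_{Y^*}$ and $d=Y-Y^*$. Then
$$u^{\rm st}(X,Y)=\langle X-X^*,G(Y)\rangle,\qquad G(Y)_h:=p_Y(h)\,PUd_{s(h)}.\tag{2}$$
The derivative $A$ of $G$ at $Y^*$ is $(Ad)_h=p^*(h)PUd_{s(h)}$, and it is injective. Define
$$\mathcal E:=\{(X,Y^*):A^{\rm T}(X-X^*)=0\}.$$
On $\mathcal E$, Y plays $y^*$, and X's stationary action distribution given any $s\in B^n$ is $x^*$. As in [6, 7], convergence to the Nash equilibrium refers to this stationary play. For us it means convergence to a point of $\mathcal E$.

### 2.4 Learning Algorithm: Follow the Regularized Leader

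A regularizer is a smooth function with positive definite Hessian on the interior of a strategy space. All derivatives are taken along the strategy spaces. In the interior, the FTRL dynamics are
$$\frac{\rm d}{{\rm d}t}\nabla\phi_X(X)=\nabla_Xu^{\rm st},\qquad \frac{\rm d}{{\rm d}t}\nabla\phi_Y(Y)=-\nabla_Yu^{\rm st}.\tag{3}$$
The entropic regularizers $\sum x_{a|h}\log x_{a|h}$ and $\sum y_{b|s}\log y_{b|s}$ give the replicator dynamics of [7]. Euclidean regularizers give gradient descent-ascent.

Let $\Phi_X,\Phi_Y$ be the Hessians at $X^*,Y^*$. The linearization of (3) there is the frictionless oscillator
$$\ddot d=-\Phi_Y^{-1}A^{\rm T}\Phi_X^{-1}A\,d.$$
Denote its frequencies by $\omega_i>0$.

**Definition 1 (Non-resonance and local convergence).** The dynamics are *non-resonant* if $\omega_i+\omega_j\ne\omega_l$ for all $i,j,l$, not necessarily distinct. They are *locally convergent* if there is $C$ such that every trajectory starting at a sufficiently small distance $\epsilon$ from $(X^*,Y^*)$ stays within distance $C\epsilon$ and converges to a point of $\mathcal E$.

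Repeated frequencies are allowed. In particular, dynamics whose frequencies are all equal are non-resonant.

## 3 Theory on Learning Dynamics

We first identify the payoff functions that X can create. We then find the memory length at which X can exploit Y, and show that it separates convergence from cycling.

### 3.1 Payoffs as Word Statistics

By (1), X's payoff is linear in the probabilities of words of length $k+1$. A converse holds (see Appendix A.1).

**Lemma 1 (Realization of word statistics).** Let $\Lambda(Y)=\sum_{|w|\le k+1}c_wp_Y(w)$ satisfy $\Lambda(Y^*)=0$. Then there are an interior strategy $X$ and $\epsilon>0$ with $u^{\rm st}(X,Y)=\epsilon\Lambda(Y)$ for all $Y$.

We write $R(w):=p_Y(w)/p^*(w)$. For $s\in B^n$ and $b\in B$, we write $r(sb):=y_{b|s}/y_b^*$.

### 3.2 Threshold for Exploitation

**Definition 2 (Exploitative strategies).** A strategy $X$ is *locally exploitative* if, for some $c>0$,
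$$u^{\rm st}(X,Y)\ge c\,|Y-Y^*|^2$$
for all $Y$ near $Y^*$. It is *globally exploitative* if this holds for all $Y$.

For $(k,n)=(1,0)$, both notions say that $Xy^*=x^*$ and that $X^{\rm T}U$ is positive definite on $\mathbb R^m_0$. This definiteness is the condition under which the divergence of [7] decreases.

Call $d^0\ne0$ a *hidden direction* if $G(Y^*+\tau d^0)=\tau Ad^0$ for all small $\tau$. Along it, the payoff of every $X$ is linear in $\tau$, so no strategy is locally exploitative. The following theorem is proved in Appendix A.2.

**Theorem 1 (Threshold for exploitation).** If $k\ge2n+1$, a locally exploitative strategy exists. If $m\ge4$ and $k\le2n$, or if $m\ge2$ and $k\le2n-2$, a hidden direction exists.

*Proof Sketch.* A word of length $2n+2$ consists of two arbitrary blocks of length $n+1$. A four-term combination of word probabilities gives the product of a deviation in the first block and a deviation in the second. These products span all quadratic forms. In a shorter word, any two blocks overlap, so Y can hide by perturbing only blocks that cannot overlap. ∎

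### 3.3 Convergence above the Threshold

The next theorem does not assume that X starts from an exploitative strategy. It is enough that one exists (see Appendix A.3).

**Theorem 2 (Local convergence).** If a locally exploitative strategy exists, all non-resonant FTRL dynamics are locally convergent.

*Proof Sketch.* Split the state into an oscillating part $\psi$ and a slow part $\zeta$, which describes X's use of its extra memory. Let $\nu=|(\psi,\zeta)|$. We construct a corrected divergence $E\asymp\nu^2$ with $|\dot E|\le C\nu^2|\psi|^2$. We also construct a Lyapunov function of size $O(\nu)$ whose derivative is at least $c|\psi|^2$. While $\nu\le\bar\nu$, the second quantity gives $\int|\psi|^2=O(\bar\nu)$, so the first changes by only $O(\bar\nu^3)$. The trajectory is therefore trapped, and $\psi\to0$. ∎

### 3.4 Cycling below the Threshold

Hidden directions produce exact cycles of the nonlinear dynamics (see Appendix A.4).

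**Theorem 3 (Cycling).**

1. If a hidden direction exists, some non-resonant FTRL dynamics have nonconstant periodic orbits arbitrarily close to $(X^*,Y^*)$. For these dynamics, the linearization at every interior point of $\mathcal E$ has a solution along which $d$ does not decay.
2. For every $n<k\le2n$, there is a game with $m=6$ in which the replicator dynamics are non-resonant and have such periodic orbits.

*Proof Sketch.* Along a hidden direction the game is bilinear. For part 1, we choose Y's regularizer so that the corresponding plane is invariant. For part 2, we run three shifted copies of a rock-paper-scissors cycle in three contexts, arranged so that their sum is hidden. ∎

### 3.5 The Doubling Law

Thms. 1–3 together give the main result.

**Corollary 1 (Doubling law).** For every game with $m\ge4$, the following are equivalent.

- (a) $k\ge2n+1$.
- (b) X has a locally exploitative strategy.
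- (c) All non-resonant FTRL dynamics are locally convergent.

For $m=2,3$, (a) implies (b) and (c), and both fail when $k\le2n-2$.

The threshold is also sharp for the replicator dynamics alone (see Appendix A.5).

**Corollary 2 (Replicator dynamics).** The replicator dynamics are non-resonant in Lebesgue-almost every game satisfying our assumption. They are locally convergent in all games in which they are non-resonant if and only if $k\ge2n+1$.

**Remark:** At $n=0$, the conditions $k>n$ and $k>2n$ coincide. This is why the $(1,0)$ theory cannot distinguish asymmetry from doubling.

## 4 Application: Global Convergence

Large deviations change how often each context occurs, and the local construction does not control this. Another $n$ rounds of memory are enough (see Appendix A.6).

**Theorem 4 (Global exploitation).** If $k\ge3n+1$, there is an interior, globally exploitative strategy $X^\sharp$.

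*Proof Sketch.* The word $sbs$ leaves context $s$ and returns to it. Let $\rho(sb)$ be the likelihood ratio of this loop. Then
$$R(sbsbs)-2R(sbs)+R(s)=R(s)\,(\rho(sb)-1)^2.\tag{4}$$
By Lemma 1, X can collect a multiple of the sum of these squares. If they all vanish, averaging $\log\rho$ shows that Y's KL divergence from equilibrium is zero. ∎

Thus memory *linear* in $n$ lets one strategy beat every $Y\ne Y^*$, although $Y$ has $m^n(m-1)$ free parameters. The margin $c$ depends on $U$ and $n$. The bound $3n+1$ cannot be lowered in general at $n=1$ (Appendix B).

Extending the Lyapunov functions of [7], put
$$H(X):=\langle X^\sharp-X^*,\log X\rangle.$$

**Corollary 3 (Convergence or unbounded exploitation).** Let $k\ge3n+1$, and let X follow the replicator dynamics from an interior strategy. Whatever Y's learning rule is,
$$\dot H\ge c|d|^2,\qquad \int_0^Tu^{\rm st}\,{\rm d}t\ge H(X(T))-C,$$
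where $C$ does not depend on $T$. If Y also follows the replicator dynamics, every interior solution defined for all $t\ge0$ does one of the following.

- It converges to a point of $\mathcal E$.
- X's accumulated payoff tends to $+\infty$, and $\min_{a,h}x_{a|h}\to0$.

The proof is in Appendix A.7. We now give two settings in which convergence is guaranteed.

### 4.1 Example: A Discounting Opponent

Reinforcement learners commonly replace the exact gradient by a discounted one [2]:
$$g^\gamma_{b|s}:=\sum_{h:\,s(h)=s}p_Y(h)\sum_{j\ge0}\gamma^j\,\mathbb E[u_j\mid h,b].$$
Here $u_j$ is X's payoff $j$ rounds after Y plays $b$ at history $h$. The exact gradient corresponds to the limit $\gamma\to1$.

**Corollary 4 (Global convergence under discounting).** Let $k\ge3n+1$. There is $\gamma_0>0$, depending only on $U,k,n$, with the following property. If $0\le\gamma<\gamma_0$ and Y uses $g^\gamma$ in place of its gradient, the replicator dynamics converge to a point of $\mathcal E$ from every interior initial state.

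*Proof Sketch.* Measure the divergence of [7] from $X^\sharp$ instead of $X^*$. It decreases at rate $c|d|^2$, up to an error $O(\gamma|d|^2)$. See Appendix A.7. ∎

**Remark:** For $n=0$, X can handle every $\gamma<1$. Let X react only to the action played $\ell$ rounds earlier. Then $g^\gamma=U^{\rm T}Xy+\gamma^\ell X^{\rm T}Uy$, up to a multiple of $\mathbf 1$. These are the $(1,0)$ dynamics with discount factor $\gamma^\ell$, so they converge globally once $\gamma^\ell<\gamma_0$.

### 4.2 Example: Slowly Learned Reactions

Finally, take $(k,n)=(1,0)$ with exact gradients, as in [7]. View $X$ as the matrix with columns $x_j$. The matrix $XP$ lists the differences between the columns and their mean, so it measures how strongly X reacts. Let Y follow the replicator dynamics, and let X use
$$\phi_X(X)=\sum_{a,j}x_{a|j}\log x_{a|j}+\frac\lambda2|XP|^2.$$
Large $\lambda$ slows the learning of reactions, and $\lambda=0$ gives the dynamics of [7]. The associated divergence is
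$$D:=\sum_jD_{\rm KL}(x^*\|x_j)+D_{\rm KL}(y^*\|y)+\frac\lambda2|XP|^2.$$

**Theorem 5 (Convergence with slowly learned reactions).** There is $c_0>0$, depending only on $U$, such that every trajectory with $1+D(0)\le c_0\lambda$ converges to a point of $\mathcal E$. In particular, for any compact set of interior memoryless initial strategies, all trajectories from it converge once $\lambda$ is large enough.

*Proof Sketch.* Adding the squared norm of a matrix of Lyapunov functions to $D$ gives a quantity that is conserved up to a relative error $O(\sqrt{(1+D(0))/\lambda})$. This bounds the Lyapunov functions, and hence $\int|d|^2$. See Appendix A.8. ∎

No non-resonance condition is needed in this section.

## 5 Conclusion

This study found the amount of memory asymmetry that guarantees convergence of learning near a fully mixed equilibrium. With at least four actions, the threshold is exactly $k=2n+1$, both for exploitation and for convergence. With $k\ge3n+1$, exploitation becomes global. We also obtained convergence far from equilibrium under discounting and under slowly learned reactions.

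Three questions remain. The first is the exact local threshold for $m=2,3$, which we located within two rounds. The second is the exact threshold for global exploitation when $n\ge2$. The third is how the replicator dynamics behave below the threshold in a typical game, since our replicator cycles occur in constructed games.

# Appendix

## A Proofs

Norms are Euclidean. Positive constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 1

Let $\mathcal L$ be the space of functions $\sum_hp_Y(h)W_h^{\rm T}Ud_{s(h)}$ with all $W_h\in\mathbb R_0^m$. Since $PU$ is bijective, every linear functional on $\mathbb R_0^m$ has the form $\delta\mapsto W_h^{\rm T}U\delta$. Hence, for $|v|\le k$ and $b\in B$,
$$p_Y(vb)-y_b^*\,p_Y(v)=\sum_{h\text{ ends with }v}p_Y(h)\,d_{b|s(h)}\in\mathcal L.\tag{5}$$
Adding $y_b^*(p_Y(v)-p^*(v))$ to the left side gives $p_Y(vb)-p^*(vb)$. By induction on length, $p_Y(w)-p^*(w)\in\mathcal L$ whenever $|w|\le k+1$. Thus $\Lambda=\langle W,G(Y)\rangle$ for some $W$. Take $X=X^*+\epsilon W$ with $\epsilon$ small. ∎

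### A.2 Proof of Thm. 1

**Existence.** We factor word probabilities through their middle, as is done for mixtures of Markov chains [9]. For $e\in B^{n+1}$, let $\hat e$ be $e$ without its first letter, and put $\tilde r(e):=R(e)/R(\hat e)$.

Given $e,e'\in B^{n+1}$, write $ee'=avb$ with $a,b\in B$ and $|v|=2n$. The Markov property gives
$$R(avb)=R(av)r(e'),\qquad R(vb)=R(v)r(e'),\qquad R(av)=R(v)\tilde r(e).$$
Therefore
$$R(avb)-R(av)-R(vb)+R(v)=R(v)\,(\tilde r(e)-1)\,(r(e')-1).\tag{6}$$
The left side is a statistic of words of length at most $2n+2$. The right side is $\tilde\ell_e(d)\ell_{e'}(d)+O(|d|^3)$, where $\tilde\ell_e$ and $\ell_{e'}$ are the differentials of $\tilde r(e)$ and $r(e')$ at $Y^*$.

The forms $\ell_{sb}(d)=d_{b|s}/y_b^*$ span all linear forms in $d$. We claim that the $\tilde\ell_e$ do too. Suppose they all vanish at $d$, and let $R'$ be the derivative of $R$ in direction $d$. Then $R'(e)=R'(\hat e)$, so
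$$R'(s)=\sum_by_b^*R'(sb)=\sum_by_b^*R'(\widehat{sb})\qquad(s\in B^n).$$
Iterating $n$ times gives $R'(s)=\sum_{s'}p^*(s')R'(s')=0$. Hence $R'(e)=0$ and $\ell_e(d)=0$ for every $e$, so $d=0$. This proves the claim.

The products $\tilde\ell_e\ell_{e'}$ therefore span all quadratic forms. Some linear combination of (6) satisfies
$$\Lambda_0(Y)=|d|^2+O(|d|^3).\tag{7}$$
If $k\ge2n+1$, Lemma 1 turns $\Lambda_0$ into a locally exploitative strategy.

**Hidden directions.** Here $n\ge1$. We use sets of non-overlapping words, a standard device in coding theory [3].

**Lemma 2.** Let $B_1,B_2\subset B$ be nonempty, let $v\in B^{n-1}$, and put $\mathcal W=\{avb:a\in B_1,\ b\in B_2\}$. Suppose that no word of length $k+1$ contains two occurrences of words from $\mathcal W$. Let $Y=Y^*+d$ be interior, with
$$d_{b|s}=0\ \text{ unless }sb\in\mathcal W,\qquad\sum_{a\in B_1}y_a^*\,d_{av}=0.\tag{8}$$
Then $p_Y(h)=p^*(h)$ for each $h\in B^k$ that ends in $av$ with $a\in B_1$. Consequently, $G(Y)=Ad$.

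*Proof.* For every $v'\in B^{n-1}$ and $b\in B$, (8) gives
$$\sum_ap^*(av')\,y_{b|av'}=p^*(v'b)+p^*(v')\sum_ay_a^*d_{b|av'}=p^*(v'b).$$
Thus $p_Y=p^*$ on $B^n$. It follows that $R(h)$ is the product of $r(e)$ over the blocks $e$ of length $n+1$ in $h$. Also, $r(e)=1$ for $e\notin\mathcal W$.

Suppose $h$ ends in $av$ with $a\in B_1$, and take $b\in B_2$. Then $hb$ ends with a word of $\mathcal W$, so $h$ contains none, and $R(h)=1$. For all other $h$, we have $d_{s(h)}=0$. ∎

The solutions of (8) form a space of dimension $(|B_1|-1)(|B_2|-1)$. It remains to choose suitable sets with at least two elements each.

- If $m\ge4$ and $k\le2n$, take disjoint $B_1,B_2$ and any $v\in B_1^{n-1}$. Two occurrences in a word of length at most $2n+1$ would overlap. The last letter of the earlier one lies in $B_2$, but it would be among the first $n$ letters of the later one, which lie in $B_1$.
- If $n<k\le2n-2$, take $B_1=B_2=B$ and $v=1^{n-2}2$. Two occurrences would be shifted by at most $k-n\le n-2$. The letter $2$ of the earlier copy of $v$ would then coincide with a letter $1$ of the later copy.

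In both cases the hypothesis of Lemma 2 holds. ∎

### A.3 Proof of Thm. 2

The proof uses one step of the classical normal form method [1]. The quadratic term in the friction variable resembles the one in the energy of the Nosé-Hoover thermostat [10].

**Step 1: coordinates.** Equation (3) keeps its form under linear changes of each player's coordinates. Normalize $\Phi_X$ and $\Phi_Y$ to the identity, and take a singular value decomposition of $A$. We can then write $X-X^*=(\xi,\eta)$ and
$$u^{\rm st}=\xi\cdot G_1(d)+\eta\cdot G_2(d),\qquad G_1=\Omega d+O(|d|^2),\qquad G_2=q(d)+O(|d|^3).$$
Here $\Omega={\rm diag}(\omega_i)$, and $q$ is a homogeneous quadratic map.

Let $(\xi^\sharp,\eta^\sharp)$ be locally exploitative. Its payoff has no linear term in $d$. Hence $\xi^\sharp=0$ and
$$\eta^\sharp\cdot q(d)\ge c_1|d|^2\tag{9}$$
for some $c_1>0$.

Put $\zeta:=\partial_\eta\phi_X(X)-\partial_\eta\phi_X(X^*)$. Then $(\xi,\zeta)$ are local coordinates for $X$, with $\eta=\zeta+O(|\xi|^2+|\zeta|^2)$. Let $M=(\nabla^2\phi_X)^{-1}$, written in blocks. Equation (3) becomes
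$$\dot\xi=M_{11}G_1+M_{12}G_2,\qquad\dot\zeta=G_2,\qquad\dot d=-(\nabla^2\phi_Y)^{-1}\big(G_1'(d)^{\rm T}\xi+G_2'(d)^{\rm T}\eta\big).$$

Set $\psi=(\xi,d)$ and $\nu=|(\psi,\zeta)|$. The vector field vanishes on $\psi=0$, so its third-order Taylor remainder is $O(\nu^2|\psi|)$. Thus
$$\begin{aligned}\dot\xi&=(I+S(\zeta))\Omega d+Q_1(\psi)+O(\nu^2|\psi|),\\ \dot d&=-\Omega\xi-q'(d)^{\rm T}\zeta+Q_2(\psi)+O(\nu^2|\psi|),\\ \dot\zeta&=q(d)+O(|d|^3).\end{aligned}\tag{10}$$
The maps $Q_1,Q_2$ are homogeneous quadratic. The matrix $S(\zeta)$ is the part of $M_{11}$ that is linear in $\zeta$, so it is symmetric.

**Step 2: an almost conserved quantity.** Put
$$E_0:=\tfrac12\xi^{\rm T}(I-S(\zeta))\xi+\tfrac12|d|^2+|\zeta|^2.$$
By (10), the derivatives of its three terms are, up to $O(\nu^2|\psi|^2)$,
$$\xi^{\rm T}\Omega d+\xi\cdot Q_1,\qquad -d^{\rm T}\Omega\xi-2\zeta\cdot q(d)+d\cdot Q_2,\qquad 2\zeta\cdot q(d).$$
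Here we used $q'(d)d=2q(d)$. Their sum is the cubic form $K(\psi):=\xi\cdot Q_1+d\cdot Q_2$.

Consider the operator $L=(\Omega d)\cdot\partial_\xi-(\Omega\xi)\cdot\partial_d$ on cubic forms in $\psi$. It is diagonal on monomials in the variables $d_j\pm\sqrt{-1}\,\xi_j$, with eigenvalues $\sqrt{-1}(\pm\omega_i\pm\omega_j\pm\omega_l)$. By non-resonance, it is invertible. Choose a real cubic form $K_1$ with $LK_1=-K$.

By (10), $\dot K_1=LK_1+O(\nu|\psi|^3)$. Hence, for small $\nu$, the function $E:=E_0+K_1$ satisfies
$$\tfrac14\nu^2\le E\le2\nu^2,\qquad|\dot E|\le C\nu^2|\psi|^2.\tag{11}$$

**Step 3: a Lyapunov function.** Put $\tilde H:=\eta^\sharp\cdot\zeta-\kappa\,\xi\cdot d$, where $\kappa=c_1/(2\max_i\omega_i)$. For small $\nu$ we have $|\tilde H|\le C\nu$, and (9) and (10) give
$$\dot{\tilde H}\ge c_1|d|^2-\kappa\,d^{\rm T}\Omega d+\kappa\,\xi^{\rm T}\Omega\xi-C\nu|\psi|^2\ge c|\psi|^2.\tag{12}$$

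**Step 4: trapping.** Fix a small $\nu_0$, and suppose that $\bar\nu:=\max_{[0,T]}\nu\le\nu_0$. By (12), $\int_0^T|\psi|^2\le C\bar\nu$. Then (11) gives
$$\tfrac14\bar\nu^2\le2\nu(0)^2+C\bar\nu^3,$$
with $C$ independent of $T$. Choose $\nu_0$ so that $C\nu_0\le1/8$. Then $\bar\nu\le4\nu(0)$.

Thus a trajectory with $\nu(0)<\nu_0/4$ never reaches $\nu=\nu_0$. It satisfies $\nu\le4\nu(0)$ forever, and $\int_0^\infty|\psi|^2<\infty$. Since $\dot\psi$ is bounded, $\psi\to0$. Since $|\dot\zeta|\le C|\psi|^2$, $\zeta$ converges. The limit has $\xi=d=0$, so it lies in $\mathcal E$. ∎

### A.4 Proof of Thm. 3

**Part 1.** Normalize the hidden direction so that $|Ad^0|=1$. Put $f(d):=\langle Ad^0,G(Y^*+d)\rangle$, so that $f(\tau d^0)=\tau$. Define a vector-valued function $\Gamma$ by
$$\Gamma(0)=0,\qquad\Gamma'(\tau)=\nabla f(\tau d^0)-A^{\rm T}Ad^0.$$
Then $\Gamma'(0)=0$ and $\Gamma'(\tau)\cdot d^0=0$. Take $\phi_X=\frac12|X|^2$ and, near $Y^*$,
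$$\phi_Y=\tfrac12|Ad|^2+\Gamma(\langle Ad^0,Ad\rangle)\cdot d.$$
The second term is $O(|d|^3)$. After multiplication by a smooth cutoff at a small scale $\epsilon$, its Hessian is $O(\epsilon)$. So $\phi_Y$ extends to a regularizer with $\Phi_Y=A^{\rm T}A$. All frequencies equal $1$, and the dynamics are non-resonant.

On the line $d=\tau d^0$, for small $\tau$, we have $\nabla\phi_Y=\tau A^{\rm T}Ad^0+\Gamma(\tau)$. Substitute $X=X^*+\sigma Ad^0$ and $Y=Y^*+\tau d^0$ into (3). The equations become
$$\dot\sigma\,Ad^0=\tau\,Ad^0,\qquad\dot\tau\,\nabla f(\tau d^0)=-\sigma\,\nabla f(\tau d^0).$$
Every small circle $\dot\sigma=\tau$, $\dot\tau=-\sigma$ is therefore a periodic orbit.

At an interior point of $\mathcal E$, the linearization gives
$$A^{\rm T}A(\ddot d+d)+N\dot d=0,\qquad N:=\nabla_Y^2u^{\rm st}.$$
Since $d^0$ is hidden, $d^0\cdot Nd^0=0$. Hence $(A^{\rm T}A)^{-1}N$ has a real eigenvalue that is at most zero. The corresponding mode has zero or negative friction and does not decay.

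**Part 2.** Let $B_1=\{1,2,3\}$, $B_2=\{4,5,6\}$, $v=1^{n-1}$, and $\mu=6^{n-k}/2$. Write vectors in two blocks of length three, and put
$$J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad\alpha=(\mu\mathbf1,(\mu-1)\mathbf1),\qquad\beta=(\mathbf1,-\mathbf1),$$
$$U={\rm diag}\Big(\sqrt{\tfrac{\mu}{1-\mu}}\,J,\ J\Big)+\frac{\alpha\beta^{\rm T}}{\sqrt{6(1-\mu)}}.$$
The pair $x^*=(\frac{1-\mu}3\mathbf1,\frac\mu3\mathbf1)$, $y^*=(\frac16\mathbf1,\frac16\mathbf1)$ is an equilibrium with value zero.

Let $K_x={\rm diag}(x)-xx^{\rm T}$, the inverse Hessian of the entropic regularizer. The space $\mathbb R_0^6$ is spanned by $\beta$ and the zero-sum vectors of the two blocks. On each of these, direct multiplication shows that $K_{y^*}U^{\rm T}K_{x^*}U$ acts as $\mu/6$. Hence $PU$ is bijective on $\mathbb R^6_0$, and the equilibrium is unique. By (13) below, all frequencies are equal.

Let $\pi(t)\in\Delta^2$ solve
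$$\dot\pi_i=\tfrac12\,6^{-k}\,\pi_i(J\pi)_i.$$
This equation conserves $\pi_1\pi_2\pi_3$, and its interior orbits other than the center are cycles around the center. The three cyclic shifts $\pi^1,\pi^2,\pi^3$ of $\pi$ solve the same equation, and their sum is $\mathbf1$. For $a\in B_1$, set
$$y_{av}=(\tfrac16\mathbf1,\tfrac12\pi^a),\qquad x_h=(\tfrac{1-\mu}3\mathbf1,\mu\pi^a)\quad\text{if }s(h)=av.$$
Use $y^*$ and $x^*$ in all other contexts. Then (8) holds, so Lemma 2 gives $p_Y(h)=6^{-k}$ for all the modified histories. At these histories,
$$Uy_{av}=(0,\tfrac12J\pi^a),\qquad U^{\rm T}x_h=(0,-\mu J\pi^a).$$

Every stage payoff $x_h^{\rm T}Uy_{s(h)}$ is zero. Thus the derivative of $p_Y$ contributes nothing to the gradient of (1). Both gradients vanish in the unmodified contexts. In the modified ones, X's and Y's replicator equations reduce to
$$\dot\pi^a_i=\tfrac12\,6^{-k}\pi_i^a(J\pi^a)_i,\qquad\dot\pi_i^a=\mu\,6^{-n}\pi_i^a(J\pi^a)_i.$$
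Both hold by the choice of $\mu$. Taking $\pi(0)$ near the center gives the required orbits. ∎

### A.5 Proof of Cor. 2

For the replicator dynamics, $\Phi_Y^{-1}A^{\rm T}\Phi_X^{-1}A$ is block diagonal. Its block at $s$ is
$$\Big(\sum_{h:\,s(h)=s}p^*(h)^2\Big)K_{y^*}U^{\rm T}K_{x^*}U.$$
The frequencies are therefore
$$\omega_{s,i}=|y^*|^{k-n}\,p^*(s)\,\sigma_i,\tag{13}$$
where $\sigma_i$ are the singular values of $K_{x^*}^{1/2}\tilde UK_{y^*}^{1/2}$ on $\mathbb R_0^m$, and $\tilde U=PUP$.

Before the value $u^*$ is normalized to zero, our games are smoothly parametrized by
$$U=u^*\mathbf1\mathbf1^{\rm T}+(I-\mathbf1x^{*\rm T})\tilde U(I-y^*\mathbf1^{\rm T}).$$
Here $x^*,y^*$ are interior, and $\tilde U$ is invertible on $\mathbb R_0^m$.

A resonance is a relation $p^*(s)\sigma_i+p^*(s')\sigma_j=p^*(s'')\sigma_l$. It is a nontrivial linear condition on the singular values unless $i=j=l$ and $p^*(s)+p^*(s')=p^*(s'')$. The last equation is polynomial in $y^*$ and fails at the uniform distribution, so it holds only on a null set. For any other $y^*$, a nontrivial linear condition on singular values holds only for a null set of $\tilde U$. Fubini's theorem gives the first claim.

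The second claim follows from Thms. 1 and 2 and part 2 of Thm. 3. ∎

### A.6 Proof of Thm. 4

Repeated returns to a state reveal moments of the transition probabilities. This idea underlies de Finetti's theorem for Markov chains [4], and we apply it to loops of length $n+1$.

For $e\in B^{n+1}$, let $\rho(e)$ be the product of $r$ over the $n+1$ cyclic rotations of $e$. The blocks of length $n+1$ in $sbs$ are exactly the rotations of $sb$. Hence $R(sbs)=R(s)\rho(sb)$ and $R(sbsbs)=R(s)\rho(sb)^2$, which proves (4). Thus
$$\Lambda_1:=\sum_{s,b}R(s)(\rho(sb)-1)^2$$
is a nonnegative statistic of words of length at most $3n+2$. It vanishes at $Y^*$.

Suppose $\Lambda_1=0$. If $p_Y(s)>0$, then $\rho(sb)=1$ for every $b$, so $y_{b|s}>0$ for every $b$. All successors of $s$ then have positive probability. By iteration, so do all contexts. Hence $\rho(e)=1$ for all $e$. Since $p^*(e)$ is invariant under rotation,
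$$0=\sum_ep^*(e)\log\rho(e)=(n+1)\sum_ep^*(e)\log r(e)=-(n+1)\sum_sp^*(s)D_{\rm KL}(y^*\|y_s).$$
Therefore $Y=Y^*$.

By (7), $\Lambda_0\ge\frac12|d|^2$ on some ball $|d|<\delta$. The pairs consisting of a strategy with $|d|\ge\delta$ and one of its stationary laws form a compact set. On that set, $\Lambda_1$ has a positive minimum. So for a large constant $C$,
$$\Lambda_0+C\Lambda_1\ge\tfrac12|d|^2\quad\text{for all }Y.\tag{14}$$
Lemma 1 completes the proof. ∎

### A.7 Proofs of Cors. 3 and 4

**Lemma 3.** Let X follow (3), where $\phi_X$ is the entropic regularizer plus a convex quadratic function, possibly zero. Let $\frac{\rm d}{{\rm d}t}P\log y_s=-g_s$, where $g=A^{\rm T}(X-X^*)+O(|d|)$ near $Y^*$, uniformly in $X$. If $\int_0^\infty|d|^2<\infty$, the trajectory converges to a point of $\mathcal E$.

*Proof.* The speed of $Y$ is bounded near $Y^*$, so square integrability gives $d\to0$. For tangent vectors $\theta$, define
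$$\Psi(\theta):=\max_X\{\langle\theta,X-X^*\rangle-\phi_X(X)\}.$$
This function has a bounded, positive definite Hessian. It is coercive because $X^*$ is interior and $\phi_X$ is bounded. With $\theta=\nabla\phi_X(X)$, we have $X-X^*=\nabla\Psi(\theta)$ and
$$\dot\theta=G(Y)=Ad+O(|d|^2).$$
Thus $\dot X\to0$. Integrating Y's equation over $[t,t+1]$ now gives $A^{\rm T}(X(t)-X^*)\to0$.

Moreover, $\theta(t)=\theta_\infty+Az(t)+o(1)$ for some fixed $\theta_\infty$, where $z(t)=\int_0^td$. The function $F(z):=\Psi(\theta_\infty+Az)$ is strictly convex and coercive, and we have shown that $\nabla F(z(t))\to0$. Hence $z(t)$ converges to the minimizer of $F$, and $X(t)$ converges. ∎

**Proof of Cor. 3.** Put $D^\sharp:=\sum_hD_{\rm KL}(x_h^\sharp\|x_h)\ge0$. X's equation and (2) give
$$\dot H=u^{\rm st}(X^\sharp,Y)\ge c|d|^2,\qquad\dot D^\sharp=u^{\rm st}(X,Y)-u^{\rm st}(X^\sharp,Y).\tag{15}$$
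Thus $u^{\rm st}=\dot H+\dot D^\sharp$, and integration gives the payoff bound.

If $H$ stays bounded, then $\int_0^\infty|d|^2<\infty$. Lemma 3 applies because $\nabla_Yu^{\rm st}=G'(Y)^{\rm T}(X-X^*)$. Otherwise $H\to\infty$. Then the accumulated payoff diverges, and so does $|\log X|$. ∎

**Proof of Cor. 4.** Since $g^\gamma$ is bounded, solutions stay interior for all time. Every expected stage payoff satisfies $|x_h^{\rm T}Uy_{s(h)}|\le C|d|$. Separating the term $j=0$ gives, uniformly in $X$ and $Y$,
$$g_s^\gamma=\sum_{h:\,s(h)=s}p_Y(h)U^{\rm T}x_h+O\Big(\frac{\gamma|d|}{1-\gamma}\Big).$$
Hence $\langle d,g^\gamma\rangle=u^{\rm st}+O(\frac\gamma{1-\gamma}|d|^2)$.

The derivative of $D_Y:=\sum_sD_{\rm KL}(y^*\|y_s)$ is $-\langle d,g^\gamma\rangle$. With (15), this yields
$$\frac{\rm d}{{\rm d}t}(D^\sharp+D_Y)\le-\Big(c-\frac{C\gamma}{1-\gamma}\Big)|d|^2.$$
For $\gamma<\gamma_0:=c/(c+C)$, we obtain $\int_0^\infty|d|^2<\infty$. Lemma 3 applies with $g_s=Pg_s^\gamma$. ∎

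### A.8 Proof of Thm. 5

Constants in this proof depend only on $U$. The gradients are bounded, so solutions exist for all time. With $\theta:=P\log X+\lambda XP$, X's equation is $\dot\theta=PUd\,y^{\rm T}$. Y's gradient is $U^{\rm T}Xy+X^{\rm T}Uy$. As in [7],
$$\dot D=\langle X-X^*,\dot\theta\rangle-d\cdot(U^{\rm T}Xy+X^{\rm T}Uy)=-d^{\rm T}X^{\rm T}Ud=-\langle XP,PUdd^{\rm T}\rangle.$$

Put $Z:=\theta(I-\mathbf1y^{*\rm T})$. Since $y^{\rm T}(I-\mathbf1y^{*\rm T})=d^{\rm T}$ and $P\mathbf1=0$,
$$\dot Z=PUdd^{\rm T},\qquad|Z-\lambda XP|\le C|\log X|\le C(1+D).\tag{16}$$
The last inequality uses that $x^*$ is fully mixed. The quantity $E:=1+D+|Z|^2/(2\lambda)$ therefore satisfies
$$\dot E=\langle Z/\lambda-XP,\ PUdd^{\rm T}\rangle\le\frac C\lambda E\,|d|^2.\tag{17}$$

On the other hand, $\frac{\rm d}{{\rm d}t}\langle PUP,Z\rangle=|PUd|^2\ge c|d|^2$. As long as $E\le2E(0)$, it follows that
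$$\int_0^t|d|^2\le C(|Z(t)|+|Z(0)|)\le C\sqrt{\lambda E(0)}.\tag{18}$$
If $E$ ever reaches $2E(0)$, then (17) and (18) give $\log2\le C\sqrt{E(0)/\lambda}$.

When $1+D(0)\le\lambda$, (16) shows that $E(0)\le C(1+D(0))$. So the preceding inequality is impossible if $1+D(0)\le c_0\lambda$ with $c_0$ small. Thus (18) holds for all $t$, and Lemma 3 gives convergence. Finally, a memoryless start has $XP=0$, so $D(0)$ does not depend on $\lambda$. ∎

## B Difference between the local and global thresholds

**Proposition 1.** Let $m=11$, let $y^*$ be uniform, and let $(k,n)=(3,1)$. Then a locally exploitative strategy exists, but a globally exploitative one does not.

*Proof.* The first claim is Thm. 1. For the second, we construct a lottery over strategies $Y\ne Y^*$ whose average law on words of length four is $p^*$. By (1), every $X$ has average payoff zero against it.

Each $Y$ repeats its last action with probability $1/11$. Otherwise it moves by a chain $Q$ with zero diagonal. The strategy $Y^*$ corresponds to the chain $Q^*$ that moves uniformly to another action. It suffices to match the law of four consecutive states of $Q^*$.

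Relabel the actions uniformly at random. The law of four consecutive states of a stationary chain with zero diagonal is then determined by
$$\big(\Pr[b_1=b_3],\ \Pr[b_1=b_3,\,b_2=b_4],\ \Pr[b_1=b_4]\big).$$
For $Q^*$, this triple is $(\frac1{10},\frac1{100},\frac9{100})$. A deterministic 3-cycle gives $(0,0,1)$, and a deterministic 4-cycle gives $(0,0,0)$.

Consider also a chain with one hub. With probability $1/19$ each, it visits one of seven leaves and returns. With probability $12/19$, it follows a 4-cycle through the three remaining actions. The hub has stationary probability $19/62$, and each leaf has $1/62$. The triple is $(\frac{70}{589},\frac7{589},0)$.

Give the hub chain, the 3-cycle, and the 4-cycle the weights $\frac{589}{700}$, $\frac{63}{700}$, and $\frac{48}{700}$. The average triple equals that of $Q^*$. ∎

## C Extension to memory of both players' actions

In [5, 6, 15], histories record both players' actions. Thm. 4 also holds in that model.

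**Theorem 6 (Global exploitation with joint memory).** Let X and Y recall the last $k$ and $n$ action pairs, respectively. If $k\ge3n+1$, there are a strategy $X$ and $c>0$ such that $u^{\rm st}(X,Y)\ge c|Y-Y^*|^2$ for every $Y$ and every stationary law.

*Proof.* When X plays $X^*$, the action pairs form a Markov chain of order $n$ on $B\times B$, with kernel $x^*\otimes y_s$. The construction of (14) works for any alphabet and any fully mixed reference law. Apply it to $B\times B$ and $x^*\otimes y^*$.

The argument of Lemma 1 also applies: for the letter $(a,b)$, the right side of (5) gains a factor $x_a^*$. We obtain vectors $W_h\in\mathbb R_0^m$ with
$$\sum_hp_{X^*,Y}(h)\,W_h^{\rm T}Ud_{s(h)}\ge c|d|^2.\tag{19}$$
The linear term in $d$ must vanish, so $\sum_{h:\,s(h)=s}p^*(h)W_h=0$ for every $s$.

X's strategy now affects the stationary law, so a correction is needed. Put $x_h=x^*+\epsilon(W_h+V_{s(h)})$ with $V_s\in\mathbb R_0^m$, and impose
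$$\sum_{h:\,s(h)=s}p_{X,Y^*}(h)\,(W_h+V_s)=0\quad\text{for all }s.$$
These equations hold at $(\epsilon,V)=(0,0)$. Their derivative in $V$ there is multiplication by $p^*(s)$. The implicit function theorem gives a smooth solution $V(\epsilon)$ with $V(0)=0$.

For this strategy, $u^{\rm st}=\epsilon F_\epsilon$, where
$$F_\epsilon:=\sum_hp_{X,Y}(h)\,(W_h+V_{s(h)})^{\rm T}Ud_{s(h)}.$$
The function $F_\epsilon$ is jointly smooth near $(\epsilon,d)=(0,0)$. Its value and gradient in $d$ vanish at $d=0$. By (19), $F_\epsilon\ge\frac c2|d|^2$ on a fixed ball $|d|\le\delta$ for all small $\epsilon$.

Suppose this inequality failed outside the ball along a sequence $\epsilon\to0$. A subsequence of the strategies $Y$ and their stationary laws would converge. The limit law would be stationary for $X^*$ and the limit strategy, contradicting (19). Hence every sufficiently small $\epsilon>0$ gives the required strategy. ∎
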